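\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Llow}{\underline{L}}
\allowdisplaybreaks

\begin{document}
\title{Secure Coded Distributed Computing with Black-Box Linear Maps: A Converse and a Scheme for Colluding Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \textit{secure coded computing} problem of Sasi and Günlü, in which $K$ nodes apply linear map functions to shares of the input files and no node may learn the \textit{intermediate values (IVs)} of another node. We strengthen their achievability theorem in two ways. First, we give a scheme that is secure against any $\tau$ colluding nodes. Second, we prove a zero-error converse that allows interactive, nonlinear shuffling and unlimited keys. It covers every linear placement, and it covers arbitrary placements if the files are long and the maps are used as black boxes. In this long-file black-box model, for $\tau=1$ and $d=1,\ldots,K-1$, the least communication load at per-node computation load $d/(K-d)$ is exactly $1/d$, and interpolating these points is optimal among linear shuffles. In the same model, for every $\tau$, our scheme is optimal at both ends of the tradeoff and within a factor $3/2$ everywhere. At any fixed computation load, the factor is $1+O(K^{-1/2})$, uniformly in $\tau$.
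\end{abstract}

\begin{IEEEkeywords}
Coded distributed computing, MapReduce framework, information-theoretic security, collusion, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
Edge and cloud platforms often run a job on many nodes that the owner of the data does not fully trust. The usual \textit{distributed computing (DC)} model for such jobs is MapReduce. The nodes turn stored data into \textit{intermediate values (IVs)}, exchange these values, and combine them into outputs. The exchange is often the bottleneck. Li \textit{et al.} \cite{LMA} showed that redundant computation and coded multicasting reduce its cost, and they found the optimal tradeoff when files are stored uncoded. \textit{Placement delivery arrays (PDAs)} \cite{PDA} describe a large family of such schemes, including the one based on the Maddah-Ali--Niesen (MAN) placement \cite{MAN}.

Uncoded storage is ruled out once each node must remain ignorant of the IVs of the other nodes. Sasi and Günlü \cite[Thm.~2]{SG} met this requirement for linear map functions by placing secret shares according to a PDA, and they later treated multi-access networks \cite{SG2}. With the MAN PDAs, their theorem gives per-node computation load $d/(K-d)$ and communication load $1/d$. It protects against one curious node, and \cite{SG} contains no converse. The approach comes from secure coded caching \cite{RPKP}. In particular, the device-to-device scheme of Zewail and Yener \cite{ZY} has the same loads, apart from the storage of keys. The cut-set bounds of \cite{RPKP,ZY} hold for unrestricted caching schemes, but in general they match only up to a constant factor. Fang \textit{et al.} \cite{FLK} found the exact shared-link tradeoff for three users. Ma and Shao \cite{MS} extended the scheme of \cite{RPKP} to colluding users.

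In this paper, we ask how far the loads of \cite{SG} can be lowered and what they become when any $\tau$ nodes may collude. We give a scheme for every $\tau$. For $\tau=1$, it attains the MAN points above. For larger $\tau$, it can reach loads that the construction of \cite{SG} with a raised secrecy threshold cannot reach with any PDA. We also prove a converse for arbitrary zero-error shuffles, assuming either a linear placement or long files and black-box maps. The converse is tight at all $K-1$ MAN points for $\tau=1$, and on the whole curve if in addition the shuffle is linear. For every $\tau$, it is tight at both end points and within a factor $3/2$ elsewhere.

Several of our tools are borrowed. The placement applies coset coding \cite{OW} to an exterior-algebra encoding of the kind used for regenerating codes in \cite{EM,DLW}. The keys are superposed in the spirit of \cite{YT}. The converse uses Harder--Narasimhan filtrations \cite{HN}, a discrete Brascamp--Lieb inequality \cite{BCCT,CDKSY}, and reduced polynomial bases \cite{For}. Tian \cite{Tian} recently proved a related converse for nonlinear regenerating codes by a different method.

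\section{Background and Preliminaries}
\subsection{MapReduce Framework}
There are $K\ge2$ nodes, indexed by $[K]=\{1,\ldots,K\}$. Let $\F$ be a finite field of characteristic two containing distinct elements $\lambda_1,\ldots,\lambda_K$. Entropies and lengths are measured in symbols of $\F$. The files $W_1,\ldots,W_N$ are independent and uniform on $\F^w$. The map functions $g_1,\ldots,g_K:\F^w\to\F^t$ are $\F$-linear, where $w\ge Kt$. To compute its output, node $k$ needs the IVs
\[
v_k=(g_k(W_1),\ldots,g_k(W_N)).
\]
A \textit{scheme} has three phases.
\begin{enumerate}[leftmargin=*,label=\arabic*.]
\item \textbf{Map Phase:} By an arbitrary randomized encoding of the files, node $k$ is given $N_k$ \textit{shares} in $\F^w$ and a key $T_k$ of any finite size. We write $\M_k$ for this content. The node evaluates every map on each of its shares. The results are its \textit{coded IVs}.
\item \textbf{Shuffle Phase:} The nodes broadcast messages of fixed lengths in a fixed order, and a node may speak many times. Each message is a function of the sender's coded IVs, its key, and the earlier messages. We write $X$ for the transcript and $l_k$ for the total length sent by node $k$.
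\item \textbf{Reduce Phase:} Node $k$ recovers $v_k$ with zero error from its coded IVs, its key, and $X$.
\end{enumerate}
The maps are \textit{black boxes}: the rules above do not depend on them, and recovery must succeed for all linear maps. The scheme of \cite{SG} has this property. Some condition of this kind is necessary, since a placement that knows the maps could simply give $v_k$ to node $k$.

\begin{defn}
(Loads): The computation and communication loads are
\[
r=\frac{\sum_kN_k}{KN},\qquad L=\frac{\sum_kl_k}{KNt}.
\]
\end{defn}
Thus $r$ is a per-node quantity and keys are not charged, as in the theorems of \cite{SG}.

The \textit{placement is linear} if every share is a fixed $\F$-linear combination of the files and of further independent uniform vectors in $\F^w$, and the keys are jointly independent of the files and these vectors. The \textit{shuffle is linear} if, for each value of the keys, every message is an affine function over $\F$ of the coordinates of the sender's other data.

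\subsection{Exterior Powers}
Let $\Lambda^d$ be the $d$-th exterior power of $\F^m$, which has dimension $\binom md$. If $y_1,\ldots,y_m$ is a basis of $\F^m$, then the products $\bigwedge_{i\in I}y_i$ with $|I|=d$ form a basis of $\Lambda^d$. No signs occur in characteristic two. For $d\ge1$, define the linear map $\Delta:\Lambda^d\to\F^m\otimes\Lambda^{d-1}$ by
\begin{equation}\label{delta}
\Delta(y_1\wedge\cdots\wedge y_d)=\sum_{i=1}^d y_i\otimes\bigwedge_{j\ne i}y_j .
\end{equation}
It is well defined because the right-hand side is multilinear and alternating. By (\ref{delta}), if $\Delta\omega=\sum_jy_j\otimes a_j$ and $h\in\F^m$, then
\begin{equation}\label{leibniz}
\Delta(h\wedge\omega)=h\otimes\omega+\sum_jy_j\otimes(h\wedge a_j).
\end{equation}

\section{Main Results}
We define security in Definition~\ref{def:sec}. Theorem~\ref{thm1} gives the scheme, Theorem~\ref{thm2} gives the converse, and Theorem~\ref{thm3} compares them. Their proofs are in Sections~\ref{sec:thm1}, \ref{sec:thm2}, and \ref{sec:thm3}.

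We call the maps \textit{independent} if $(g_1,\ldots,g_K):\F^w\to\F^{Kt}$ is onto. For other maps, the IVs that a node must learn are already correlated with those of the other nodes. Secrecy is therefore required only for independent maps.

\begin{defn}\label{def:sec}
($\tau$-Security): Let $\tau\in[K-1]$. A scheme is $\tau$-secure if, for all independent maps and all $\cT\subseteq[K]$ with $|\cT|\le\tau$,
\[
I\big(\{v_q\}_{q\notin\cT};\{\M_k\}_{k\in\cT},X\big)=0 .
\]
\end{defn}
The case $\cT=\emptyset$ is the secure data shuffling condition of \cite{SG}, and the case $|\cT|=1$ is its secure coded computing condition.

A pair $(r,L)$ is \textit{achievable} if, for some $N$ and $t$, there are $\tau$-secure schemes with loads at most $r$ and $L$ for arbitrarily large $w$. Let $L^*_\tau(r)$ be the least $L$ such that $(r,L)$ lies in the closure of the achievable pairs. Define $L^{\rm lin}_\tau(r)$ in the same way, using only linear shuffles. Throughout, we put
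\[
m=K-\tau,\qquad r_d=\frac{d}{m+1-d}\quad\text{for } d\in[m].
\]

\begin{thm}\label{thm1}
For all $\tau\in[K-1]$, $d\in[m]$, $t\ge1$, and $w\ge Kt$, there is a $\tau$-secure scheme with computation load $r_d$ and communication load
\begin{equation}\label{Ld}
L_d=\begin{dcases}
\frac{K-1}{m}, & d=1,\\
\frac1d+\frac{(\tau-1)(d+1)}{(m+1)d}, & d\ge2.
\end{dcases}
\end{equation}
It has $N=m$ files if $d=1$, and $N=(m+1)d\binom md$ files otherwise. Its placement is linear, its shuffle is linear and non-interactive, and each key has $(1+L_d)Nt$ symbols.
\end{thm}

Let $\Phi_m$ be the piecewise linear function through the points $(r_d,1/d)$, $d\in[m]$, extended by $\Phi_m(r)=1/m$ for $r\ge m$. These points lie on the convex curve $r\mapsto(1+1/r)/(m+1)$, so $\Phi_m$ is convex and nonincreasing.

\begin{thm}\label{thm2}
Consider a $\tau$-secure scheme such that
\begin{enumerate}[label=(\alph*)]
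\item $w\ge K+N(1+Kr)$, or
\item the placement is linear.
\end{enumerate}
Then $r\ge1/m$ and
\begin{equation}\label{conv}
L\ge\Llow(r):=\frac{\tau-1}{m}+\max\Big\{\frac1m,\ \frac{1+1/r}{m+1}\Big\}.
\end{equation}
If the shuffle is linear, then moreover
\begin{equation}\label{convlin}
L\ge\frac{\tau-1}{m}+\Phi_m(r).
\end{equation}
In case (b), the bounds hold even if the shuffle and reduce phases are designed for a single tuple of independent maps and may read the shares directly.
\end{thm}

\begin{thm}\label{thm3}
The long-file black-box tradeoffs satisfy the following.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For $\tau=1$, we have $L^*_1\big(\frac d{K-d}\big)=\frac1d$ for all $d\in[K-1]$, and $L_1^{\rm lin}(r)=\Phi_{K-1}(r)$ for all $r\ge\frac1{K-1}$.
\item For every $\tau$, the least feasible computation load is $1/m$, and $L^*_\tau(1/m)=(K-1)/m$. The least communication load is $\tau/m$, and $L^*_\tau(r)=\tau/m$ if and only if $r\ge m$.
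\item For $r\ge1/m$, let $d\in[m]$ be the largest index with $r_d\le r$. Then
\[
1\le\frac{L^*_\tau(r)}{\Llow(r)}\le1+\min\Big\{\frac12,\ \frac1d,\ \frac{m-1}{\tau}\Big\}.
\]
For fixed $r$, the right-hand side is $1+O(K^{-1/2})$, uniformly over all $\tau$ for which $r$ is feasible.
\end{enumerate}
All upper bounds come from Theorem~\ref{thm1} and time sharing.
\end{thm}

\begin{remark}\label{rem:pda}
The construction of \cite{SG} can be made $\tau$-secure by raising its secret sharing threshold. The number of files per batch is then the least number of rows of the PDA that are free of stars in $\tau$ given columns. Let row $f$ have $z_f$ stars. Averaging over the choice of columns bounds this number by $\sum_f\binom m{z_f}/\binom K{z_f}$. An integer in row $f$ occurs at most $z_f+1$ times, so the messages for a batch have total length at least $t\sum_f(K-z_f)/z_f$. Hence, for every PDA and at every computation load, this construction has
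\[
L\ge\min_{z\in[m]}\frac{\binom{K-1}{z}}{z\binom mz}.
\]
For $K=10$ and $\tau=3$, the minimum is $0.8$. At $r=1$, Theorem~\ref{thm1} gives $9/16\approx0.563$, and Theorem~\ref{thm2} gives the lower bound $15/28\approx0.536$. At $r=7$, both give $3/7$.
\end{remark}

\begin{remark}
We do not determine $L^*_\tau(r)$ exactly outside the cases listed in (i) and (ii). In particular, for $\tau=1$ we do not exclude a gain from nonlinear shuffling strictly between two MAN points. Theorem~\ref{thm2} also does not cover nonlinear placements with short files or with nodes that know the maps.
\end{remark}

The following example illustrates Theorem~\ref{thm1}.

\begin{example}
Let $K=4$ and $\tau=d=2$. Put $h_j=(1,\lambda_j)$, and let $[\cdot,\cdot]$ be the determinant on $\F^2$. A symbol $\omega$ is shared as a uniformly random tuple $a_1,\ldots,a_4\in\F^2$ satisfying
\[
\textstyle\sum_j[h,a_j]\,h_j=\omega h\quad\text{for all }h\in\F^2 .
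\]
Any two of the $a_j$ can be chosen freely, so two nodes learn nothing from their shares. Each node stores two symbols per file symbol, which gives $r=2$.

We deliver two IVs to each of the nodes $1,2,3$. Write the two IVs for node $q$ as the coefficients of a polynomial $\omega^q(z)$ of degree at most one. Let $a_j^q(z)$ hold the corresponding coded IVs of node $j$. Node $j$ can compute
\[
\textstyle p_j(z)=\sum_{q=1}^3(z-\lambda_q)\,[h_q,a^q_j(z)] .
\]
Put $x_j=p_j+(z-\lambda_j)\omega^j$ for $j\le3$, and $x_4=p_4$. Then $\sum_jx_j(z)h_j=0$. Node $4$ sends the three coefficients of $x_4$, and each node $j\le3$ sends $p_j(\lambda_j)=x_j(\lambda_j)$. The two values $x_4(\lambda_j)$ and $x_j(\lambda_j)$ determine $x_i(\lambda_j)$ for all $i$. Each $x_i$ has degree at most two and is now known at three points, so node $i\le3$ obtains $\omega^i$ from $x_i-p_i$.

Six messages have delivered six IVs. Rotating the roles of the nodes and adding the keys of Section~\ref{sec:secrecy} gives $L=1$, which meets (\ref{conv}). In comparison, the bound of Remark~\ref{rem:pda} is $3/2$.\qed
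\end{example}

\section{Proof of Theorem \ref{thm1}}\label{sec:thm1}
Let $h_j=(1,\lambda_j,\ldots,\lambda_j^{m-1})\in\F^m$ for $j\in[K]$. Any $m$ of these vectors form a basis.

\begin{defn}
A sharing of $\omega\in\Lambda^d$ is a tuple $(a_1,\ldots,a_K)$ of elements of $\Lambda^{d-1}$ such that $\sum_jh_j\otimes a_j=\Delta\omega$.
\end{defn}

For each $\omega$, any prescribed values of $\tau$ entries extend to exactly one sharing, because the remaining $m$ vectors $h_j$ form a basis. Hence any $\tau$ entries of a uniformly random sharing are independent of $\omega$. Such a sharing is a linear function of $\omega$ and of $\tau$ uniform entries.

The decoder rests on the following lemma.

\begin{lem}\label{lem:dec}
Let $d\in[m]$, and let $\cA\subseteq[K]$ have $m+1$ elements. Let $x_1(z),\ldots,x_K(z)$ be polynomials of degree at most $d$ with coefficients in $\Lambda^d$. Suppose that, for each power of $z$, their coefficients form a sharing of an element of $\Lambda^{d+1}$. Then all $x_j(z)$ are linear functions of
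\[
\{x_j(z)\}_{j\notin\cA}\quad\text{and}\quad\{x_j(\lambda_j)\}_{j\in\cA}.
\]
\end{lem}
\begin{proof}
By linearity, it suffices to show that all $x_j$ vanish when these data vanish.

Consider the sharings of elements of $\Lambda^{d+1}$ that are zero outside $\cA$. Each is determined by the shared element and one entry in $\cA$. They therefore form a space of dimension at most $\binom m{d+1}+\binom md=\binom{m+1}{d+1}$.

Write $h_J=\bigwedge_{j\in J}h_j$. For $J\subseteq\cA$ with $|J|=d+1$, take the tuple with entry $h_{J\setminus\{j\}}$ at each $j\in J$ and zero elsewhere. By (\ref{delta}), it is a sharing of $h_J$. For fixed $j\in\cA$, the elements $h_{J\setminus\{j\}}$ with $J\ni j$ form a basis of $\Lambda^d$. Thus these $\binom{m+1}{d+1}$ tuples are linearly independent, and they span the space.

It follows that $x_j(z)=\sum_{J\ni j}\Omega_J(z)\,h_{J\setminus\{j\}}$ for scalar polynomials $\Omega_J$ of degree at most $d$. The equations $x_j(\lambda_j)=0$ give $\Omega_J(\lambda_j)=0$ for all $j\in J$. Each $\Omega_J$ thus has $d+1$ roots and is zero.
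\end{proof}

We describe the scheme on symbols of $\F$. It is applied to each of the $w$ coordinates of the files, with independent randomness, and to each of the $t$ coordinates of the IVs. The keys are added in Section~\ref{sec:secrecy}.

For $d=1$, the $m$ files form one element $\omega\in\Lambda^1=\F^m$. Node $j$ stores the entry $a_j$ of a random sharing and sends $g_q(a_j)$ for every $q\ne j$. Since $\omega=\sum_ja_jh_j$, node $q$ recovers $v_q$. The loads are $1/m$ and $(K-1)/m$. The next three subsections treat $d\ge2$.

\subsection{Map Phase of Theorem \ref{thm1}}
Split the files into $m+1$ batches of $d\binom md$ files, indexed by $b\in\{0,\ldots,m\}$. Regard batch $b$ as a polynomial $\omega_b(z)$ of degree less than $d$ with coefficients in $\Lambda^d$. Draw an independent uniform sharing of each coefficient. Node $j$ stores the $j$-th entries, which form polynomials $a_{b,j}(z)$ with coefficients in $\Lambda^{d-1}$. The shares of any $\tau$ nodes are independent of the files, and
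\[
r=\binom m{d-1}\Big/\binom md=r_d .
\]
Since $g_q$ is linear, applying it to a sharing of files gives a sharing of the corresponding IVs.

\subsection{Shuffle Phase of Theorem \ref{thm1}}
There is one transmission instance for each $i\in[K]$. Instance $i$ serves the set $\cA=\{i,i+1,\ldots,i+m\}$, with indices taken modulo $K$. It delivers to node $q=i+b$ its IVs of batch $b$. Every node thus receives every batch exactly once.

Fix an instance. For $q=i+b\in\cA$, let $\omega^q(z)$ and $a_j^q(z)$ be the results of applying $g_q$ to $\omega_b(z)$ and $a_{b,j}(z)$. Each node $j\in[K]$ computes from its coded IVs the polynomial
\begin{equation}\label{pj}
p_j(z)=\sum_{q\in\cA}(z-\lambda_q)\;h_q\wedge a_j^q(z).
\end{equation}
It has degree at most $d$ and coefficients in $\Lambda^d$. Each of the $\tau-1$ nodes $j\notin\cA$ sends all $d+1$ coefficients of $p_j$. Each node $j\in\cA$ sends only $p_j(\lambda_j)$. Summing over the $K$ instances gives
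\[
L=\frac{\binom md\big((\tau-1)(d+1)+m+1\big)}{(m+1)d\binom md}=L_d ,
\]
and all nodes send the same amount.

\subsection{Reduce Phase of Theorem \ref{thm1}}
Put $x_j(z)=p_j(z)+(z-\lambda_j)\omega^j(z)$ for $j\in\cA$, and $x_j(z)=p_j(z)$ otherwise. By (\ref{pj}) and (\ref{leibniz}),
\begin{align*}
&\sum_{j\in[K]}h_j\otimes x_j\\
&\quad=\sum_{q\in\cA}(z-\lambda_q)\Big(h_q\otimes\omega^q+\sum_{j\in[K]}h_j\otimes(h_q\wedge a^q_j)\Big)\\
&\quad=\Delta\Big(\sum_{q\in\cA}(z-\lambda_q)\,h_q\wedge\omega^q\Big).
\end{align*}
Hence Lemma~\ref{lem:dec} applies. Since $x_j(\lambda_j)=p_j(\lambda_j)$, the messages are exactly the data that it requires. Node $k\in\cA$ computes $x_k$, subtracts $p_k$, and divides by $z-\lambda_k$ to obtain $\omega^k$.

\subsection{Proof of Secrecy of Theorem \ref{thm1}}\label{sec:secrecy}
Let $d\in[m]$. Let $\tilde X=(\tilde X_1,\ldots,\tilde X_K)$ be the messages described so far, and let $C_k$ be the coded IVs of node $k$. Decoding is linear, so
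\[
v_k={\bf D}_k\tilde X+{\bf E}_kC_k
\]
for matrices ${\bf D}_k,{\bf E}_k$ that do not depend on the maps. Draw a uniform pad $P=(P_1,\ldots,P_K)$ of the same shape as $\tilde X$, independently of the files and shares. Give node $k$ the key
\[
T_k=(P_k,\ {\bf D}_kP),
\]
which has $(L_d+1)Nt$ symbols. Node $k$ broadcasts $X_k=\tilde X_k+P_k$. It can still decode, because ${\bf D}_k\tilde X={\bf D}_kX-{\bf D}_kP$.

Fix independent maps and a set $\cT$ with $|\cT|\le\tau$. The transcript $X$ is independent of the files and shares together. Hence the pair formed by $X$ and the shares of $\cT$ is independent of the files. Moreover,
\[
T_k=\big(X_k-\tilde X_k,\ {\bf D}_kX-v_k+{\bf E}_kC_k\big).
\]
The view of $\cT$ is therefore a function of that pair and of $\{v_k\}_{k\in\cT}$. Since the maps are independent, $\{v_k\}_{k\in\cT}$ is independent of $\{v_q\}_{q\notin\cT}$. It follows that the view is independent of $\{v_q\}_{q\notin\cT}$, as required.\qed

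\section{Proof of Theorem \ref{thm2}}\label{sec:thm2}
We first reduce a scheme to a communication problem about subspaces. We then state the key lemma, deduce the theorem from it, and finally prove the lemma.

\subsection{Reduction to Subspaces}
\begin{defn}
An $n$-node exchange consists of a finite-dimensional $\F$-space $U$, subspaces $S,A_1,\ldots,A_n$ with $\dim S=D>0$ and $S\cap A_k=0$ for all $k$, and a deterministic broadcast protocol with a fixed schedule. The inputs are independent uniform linear functionals $\gamma_1,\ldots,\gamma_n$ on $U$. Node $k$ starts with the restrictions of all $\gamma_q$ to $A_k$, and it ends knowing the restriction of $\gamma_k$ to $S$. The exchange is linear if every message is affine in the sender's input and the earlier messages.
\end{defn}

\begin{lem}\label{lem:red}
A scheme as in Theorem~\ref{thm2} yields a $K$-node exchange with the same message lengths, with $D=Nt$ and $\dim A_k\le N_kt$, and with
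\begin{equation}\label{disj}
S\cap\sum_{k\in\cT}A_k=0\quad\text{whenever }|\cT|=\tau .
\end{equation}
If the shuffle is linear, then so is the exchange.
\end{lem}
\begin{proof}
\textit{Case (a).} Fix $\cT$ with $|\cT|=\tau$, an index $q\notin\cT$, and a nontrivial combination $y=\sum_ic_iW_i$. Every nonzero linear functional $\xi$ on $\F^w$ is a coordinate of $g_q$ for some independent maps. By secrecy, $\xi(y)$ is uniform given the shares of $\cT$. All nontrivial Fourier coefficients of the conditional law of $y$ therefore vanish, so $y$ is uniform on $\F^w$ given these shares. Thus $y$ lies in their span with probability at most $|\F|^{KNr-w}$.

There are fewer than $2^K|\F|^N$ choices of $\cT$ and $(c_i)$, and $2^K|\F|^{N+KNr-w}\le1$ by (a). Hence some realization of the files, shares, and keys has positive probability and avoids all these events. Fix it. The scheme decodes this realization correctly for all linear maps, so we may draw the maps independently and uniformly at random. Put
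\[
U=(\F^w)^t,\qquad\gamma_q(y_1,\ldots,y_t)=\sum_{e=1}^t\big(g_q(y_e)\big)_e .
\]
Let $S$ be the $t$-th Cartesian power of the span of the files, and let $A_k$ be that of the span of the shares of node $k$. The coded IVs of node $k$ are equivalent to the restrictions of the $\gamma_q$ to $A_k$, and $v_k$ is equivalent to the restriction of $\gamma_k$ to $S$. The choice of realization gives $\dim S=Nt$ and (\ref{disj}).

\textit{Case (b).} Fix independent maps. Let $Y_1,\ldots,Y_{N'}$ be the files followed by the auxiliary random vectors. Choose a linear map $g_0$ for which $(g_0,g_1,\ldots,g_K)$ is a bijection on $\F^w$. Fix the keys and all values $g_0(Y_i)$. The values $g_q(Y_i)$ with $q\in[K]$ remain independent and uniform, and each node's shares are now affine functions of its coded IVs. Put
\[
U=(\F^{N'})^t,\quad\gamma_q(c_1,\ldots,c_t)=\sum_{e,i}c_{e,i}\big(g_q(Y_i)\big)_e .
\]
Define $S$ and $A_k$ as before, with files and shares replaced by their coefficient vectors in $\F^{N'}$. If (\ref{disj}) failed, then $\cT$ could compute a nontrivial combination of the files, and hence of the IVs of a node $q\notin\cT$. This contradicts secrecy.

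In both cases the keys are fixed, so a linear shuffle gives a linear exchange.
\end{proof}

For an $n$-node exchange, regard $\gamma=(\gamma_1,\ldots,\gamma_n)$ as a uniform linear functional on $U^n$. Inside an entropy, a subspace $Y\subseteq U^n$ stands for the restriction of $\gamma$ to $Y$, so that $H(Y)=\dim Y$. The input of node $k$ is $Z_k=A_k^n$. Let $B_k\supseteq Z_k$ be obtained by replacing the $k$-th factor of $Z_k$ by $U$.

For every subspace $V\subseteq U$, recovery at node $k$ gives
\begin{align}
&H(X|Z_k+V^n)-H(X|B_k+V^n)\nonumber\\
&\qquad\ge\dim(S+A_k+V)-\dim(A_k+V)\nonumber\\
&\qquad\ge D-\dim V+\dim(A_k\cap V).\label{demand}
\end{align}
The last step uses $S\cap A_k=0$. Also, for every subspace $Y\subseteq U^n$,
\begin{equation}\label{han}
\sum_{k=1}^nH(X|Z_k+Y)\le(n-1)H(X|Y).
\end{equation}
To see this, expand both sides by the chain rule in the order of transmission. Each message contributes zero to the term of its own sender.

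The next lemma is the core of the converse. Informally, $u(s)$ is the amount of data held by $s$ nodes, and $x(s)$ is the communication spent on that data. For a coded placement, $s$ need not be an integer.

\begin{lem}\label{lem:prof}
For every $n$-node exchange, there are finitely supported functions $u,x:[0,n]\to[0,\infty)$ such that
\begin{gather}
\sum_ss\,u(s)=\sum_k\dim A_k,\label{P1}\\
\sum_s(n-1-s)^+x(s)\le\sum_kH(X|B_k),\label{P2}\\
nD\le\sum_{s\ge\theta}(n-s)u(s)+\sum_{s<\theta}s\,x(s)\label{P3}
\end{gather}
for all real $\theta$, where $a^+=\max\{a,0\}$. If the exchange is linear, then $u$ and $x$ can be supported on the integers.
\end{lem}

\subsection{Load Bounds of Theorem \ref{thm2}}
We first show that every $n$-node exchange admits a random variable $\sigma\in(0,n)$, integer-valued in the linear case, such that
\begin{align}
nD\,\E\Big[\frac\sigma{n-\sigma}\Big]&\le\sum_k\dim A_k,\label{R1}\\
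n(n-1)D\,\E\Big[\frac1\sigma\Big]&\le\sum_kH(X|Z_k).\label{R2}
\end{align}
Taking a small $\theta>0$ in (\ref{P3}) gives $nD\le\sum_{s>0}(n-s)u(s)$. We can therefore choose masses $0\le\delta(s)\le(n-s)u(s)$ with total $nD$, filling the largest values of $s$ first. They are supported on $(0,n)$. Let $\sigma$ have law $\delta/(nD)$. Then (\ref{P1}) gives (\ref{R1}).

By the order of filling and (\ref{P3}), for all $\theta$,
\[
\sum_{s<\theta}\delta(s)=\Big(nD-\sum_{s\ge\theta}(n-s)u(s)\Big)^+\le\sum_{s<\theta}s\,x(s).
\]
The weight $(n-1-s)^+/s$ is nonnegative and nonincreasing for $s>0$. Summation by parts and (\ref{P2}) therefore give
\[
\sum_kH(X|B_k)\ge\sum_{s>0}\frac{n-1-s}{s}\,\delta(s).
\]
By (\ref{demand}) with $V=0$, the sum $\sum_kH(X|Z_k)$ exceeds the left-hand side by at least $nD=\sum_s\delta(s)$. This proves (\ref{R2}).

Now take the $K$-node exchange of Lemma~\ref{lem:red}. Recovery forces $S\subseteq\sum_kA_k$. With (\ref{disj}), this gives $D\le\sum_{k\notin\cT}\dim A_k$ whenever $|\cT|=\tau$. Averaging over $\cT$ yields $r\ge1/m$.

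Put $n=m+1$. Fix $\cA\subseteq[K]$ with $|\cA|=n$, and let $Y_0=\sum_{j\notin\cA}B_j$. For $k\in\cA$, let $Z=Z_k+\sum_{j\notin\cA}Z_j$, which is the joint input of $\tau$ nodes. By (\ref{disj}), the outputs of the $\tau-1$ nodes outside $\cA$ have joint entropy $(\tau-1)D$ given $Z$. They are functions of $(X,Z)$, and they are also functions of $Y_0$. Hence
\begin{align}
\sum_{j\in\cA\setminus\{k\}}l_j&\ge H(X|Z)=I(X;Y_0|Z)+H(X|Y_0+Z_k)\nonumber\\
&\ge(\tau-1)D+H(X|Y_0+Z_k).\label{peel}
\end{align}

Condition on any value of $\gamma$ on $Y_0$. The messages of the nodes outside $\cA$ become functions of earlier messages. After subtracting constants, the $\gamma_q$ with $q\in\cA$ become independent uniform functionals on $U/\sum_{j\notin\cA}A_j$. By (\ref{disj}), the image of $S$ in this quotient has dimension $D$ and meets the image of each $A_k$ trivially. We thus obtain an $n$-node exchange, which is linear if the original one is.

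Apply (\ref{R1}) and (\ref{R2}) to this exchange, average over the conditioning, and sum (\ref{peel}) over $k\in\cA$. For a mixture $\sigma$ of the resulting random variables, we get
\[
\frac{\sum_{j\in\cA}N_j}{nN}\ge\E\frac{\sigma}{n-\sigma},\qquad
\frac{\sum_{j\in\cA}l_j}{nD}\ge\frac{\tau-1}m+\E\frac1\sigma .
\]
Now average over $\cA$ as well, and put $\rho=\sigma/(n-\sigma)$. Then
\[
r\ge\E\rho,\qquad L\ge\frac{\tau-1}m+\E\frac1\sigma .
\]
Since $1/\sigma=(1+1/\rho)/n$, Jensen's inequality gives $\E[1/\sigma]\ge(1+1/r)/n$. Recovery at node $k$ also gives $H(X|Y_0+Z_k)\ge D$, so averaging (\ref{peel}) yields $L\ge\tau/m$. These two bounds prove (\ref{conv}).

In the linear case, $\sigma\in[m]$, and so $1/\sigma=\Phi_m(\rho)$. As $\Phi_m$ is convex and nonincreasing, $\E[1/\sigma]\ge\Phi_m(r)$. This proves (\ref{convlin}). It remains to prove Lemma~\ref{lem:prof}.

\subsection{Proof of Lemma \ref{lem:prof} for Arbitrary Exchanges}
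Let $f$ be a monotone real function on the subspaces between $E$ and $E'$. A \textit{greedy chain} for $f$ is a chain $E=F_0\subsetneq\cdots\subsetneq F_p=E'$ in which each $F_i$ maximizes the slope
\[
\frac{f(F_i)-f(F_{i-1})}{\dim(F_i/F_{i-1})}
\]
among the subspaces of $E'$ that strictly contain $F_{i-1}$. The slopes are nonnegative. They are also nonincreasing, since otherwise $F_{i+1}$ would have been a better choice than $F_i$.

The following lemma is a form of the discrete Brascamp--Lieb inequality \cite{BCCT,CDKSY}. We include a proof.

\begin{lem}\label{lem:BL}
Let $E\subseteq E'$ be subspaces of $U^n$. Suppose that
\[
\sum_{k=1}^n\big(\dim(B_k\cap Y)-\dim(B_k\cap E)\big)\le\kappa\dim(Y/E)
\]
for all subspaces $Y$ between $E$ and $E'$. Then
\[
\sum_{k=1}^nI(X;E'|E+B_k)\ge(n-\kappa)\,I(X;E'|E).
\]
\end{lem}
\begin{proof}
The function $f(Y)=I(X;Y)=\dim Y-H(Y|X)$ is monotone. It is supermodular on subspaces, because dimension is modular and $H(\cdot|X)$ is submodular. Take a greedy chain for $f$ with slopes $\beta_1\ge\cdots\ge\beta_p$, and set $\beta_{p+1}=0$. Put
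\[
b_{k,i}=\dim(B_k\cap F_i)-\dim(B_k\cap F_{i-1}).
\]
The intersection of $F_i$ and $F_{i-1}+B_k$ is $F_{i-1}+(B_k\cap F_i)$. It has dimension $b_{k,i}$ over $F_{i-1}$. Supermodularity and the greedy choice give
\begin{align*}
&f(F_i+B_k)-f(F_{i-1}+B_k)\\
&\qquad\ge f(F_i)-f\big(F_{i-1}+(B_k\cap F_i)\big)\\
&\qquad\ge f(F_i)-f(F_{i-1})-\beta_ib_{k,i}.
\end{align*}
Sum over $i$ and $k$. The claim follows because summation by parts and the hypothesis give
\begin{align*}
\sum_{i,k}\beta_ib_{k,i}&\le\kappa\sum_i(\beta_i-\beta_{i+1})\dim(F_i/E)\\
&=\kappa\big(f(E')-f(E)\big).\qedhere
\end{align*}
\end{proof}

Take a greedy chain $0=V_0\subsetneq\cdots\subsetneq V_p=U$ for the function $V\mapsto\sum_k\dim(A_k\cap V)$. Let its slopes be $n\ge s_1\ge\cdots\ge s_p\ge0$, and put
\[
u_i=\dim(V_i/V_{i-1}),\qquad x_i=I(X;V_i^n|V_{i-1}^n).
\]
Let $u(s)$ and $x(s)$ be the sums of $u_i$ and $x_i$ over the indices with $s_i=s$. Then (\ref{P1}) holds by telescoping.

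Pass from $V_{i-1}^n$ to $V_i^n$ by enlarging one factor at a time, and consider the step that enlarges factor $q$. An intermediate subspace has some $V$ with $V_{i-1}\subseteq V\subseteq V_i$ in that factor. In the hypothesis of Lemma~\ref{lem:BL}, the term $k=q$ equals $\dim(V/V_{i-1})$. The other terms sum to at most $s_i\dim(V/V_{i-1})$, by the greedy choice. Thus the lemma applies with $\kappa=s_i+1$. Adding the $n$ steps gives
\begin{equation}\label{layer}
\sum_kI(X;V_i^n|V_{i-1}^n+B_k)\ge(n-1-s_i)^+x_i ,
\end{equation}
where we may take the positive part because the left-hand side is nonnegative. Summing (\ref{layer}) over all $i$ proves (\ref{P2}).

Given $\theta$, let $j$ be the number of indices with $s_i\ge\theta$. Since $X$ is a function of $\gamma$, we have $H(X|V_j^n)=\sum_{i>j}x_i$. By (\ref{han}) and (\ref{layer}),
\begin{align*}
\sum_kH(X|Z_k+V_j^n)&\le(n-1)\sum_{i>j}x_i,\\
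\sum_kH(X|B_k+V_j^n)&\ge\sum_{i>j}(n-1-s_i)x_i .
\end{align*}
By (\ref{demand}), the difference of the two left-hand sides is at least $nD-\sum_{i\le j}(n-s_i)u_i$. This proves (\ref{P3}).

\subsection{Proof of Lemma \ref{lem:prof} for Linear Exchanges}
We replace slopes by degrees of polynomials, which are integers. Only $n\le K$ occurs above, so $\lambda_1,\ldots,\lambda_n$ are available. (For larger $n$, one first extends the field, which changes no dimension.) We use two standard facts about $\F[z]$-modules.
\begin{itemize}[leftmargin=*]
\item For nested free modules of the same finite rank, the $\F$-dimension of the quotient is the degree of the determinant of the transition matrix. This follows from the Smith normal form.
\item Let $E$ be a finite-dimensional $\F$-space. Every full-rank submodule $\cP\subseteq E[z]$ has a \textit{reduced basis} $(\varphi_i)$, meaning that its leading coefficients are linearly independent \cite{For}. For such a basis, $\dim_\F(E[z]/\cP)=\sum_i\deg\varphi_i$ and
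\begin{equation}\label{pred}
\deg\sum_ic_i\varphi_i=\max_i\,(\deg c_i+\deg\varphi_i).
\end{equation}
\end{itemize}
By (\ref{pred}), if the elements of $\cP$ of degree at most $e$ generate a full-rank submodule, then every $\varphi_i$ has degree at most $e$.

The transcript is equivalent to the restriction of $\gamma$ to a subspace $\cX\subseteq U^n$, so $H(X|Y)=\dim\cX-\dim(\cX\cap Y)$. Subtracting from each message the contribution of the earlier ones shows that $\cX=\sum_k(\cX\cap Z_k)$. Define
\begin{align*}
\cP&=\{\varphi\in U[z]:\varphi(\lambda_k)\in A_k\text{ for all }k\},\\
\cQ&=\{\psi\in\cX[z]:\psi(\lambda_k)\in B_k\text{ for all }k\},\\
\cQ'&=\{\psi\in\cX[z]:\psi(\lambda_k)\in Z_k\text{ for all }k\}.
\end{align*}
Lagrange interpolation and (\ref{demand}) with $V=0$ give
\begin{align}
\dim(U[z]/\cP)&=\textstyle\sum_k(\dim U-\dim A_k),\label{D1}\\
\dim(\cX[z]/\cQ)&=\textstyle\sum_kH(X|B_k),\label{D2}\\
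\dim(\cQ/\cQ')&=\textstyle\sum_kI(X;B_k|Z_k)\ge nD.\label{D3}
\end{align}

The module $\cP$ contains $y\prod_j(z-\lambda_j)$ for all $y\in U$. Hence a reduced basis $(\varphi_i)$ of $\cP$ has degrees $n-s_i$ with integers $s_i\in[0,n]$. The module $\cQ'\subseteq\cQ$ contains the elements
\begin{equation}\label{gens}
y\prod_{j\ne k}(z-\lambda_j),\qquad y\in\cX\cap Z_k,\ k\in[n],
\end{equation}
which generate a full-rank submodule of $\cX[z]$. Hence a reduced basis $(\psi_i)$ of $\cQ$ has degrees $n-1-s_i'$ with integers $s'_i\in[0,n-1]$. Let $u(s)$ count the indices with $s_i=s$, and let $x(s)$ count those with $s'_i=s$. Then (\ref{D1}) gives (\ref{P1}), and (\ref{D2}) gives (\ref{P2}).

Fix $\theta$. Let $\cP_\theta$ be generated by the $\varphi_i$ with $s_i\ge\theta$, and let $\cQ_\theta$ be generated by the $\psi_i$ with $s_i'\ge\theta$. By (\ref{D3}), inequality (\ref{P3}) follows from the two bounds
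\begin{align}
\dim\big(\cQ/(\cQ'+\cQ_\theta)\big)&\le\sum_{i:\,s'_i<\theta}s_i',\label{E1}\\
\dim\big((\cQ'+\cQ_\theta)/\cQ'\big)&\le\sum_{i:\,s_i\ge\theta}(n-s_i).\label{E2}
\end{align}

For (\ref{E1}), note that $\cQ/\cQ_\theta$ is free on the $\psi_i$ with $s'_i<\theta$. The images of the elements (\ref{gens}) generate a full-rank submodule of it. By (\ref{pred}), the coefficient of $\psi_i$ in each of them has degree at most $s'_i$. A maximal independent subfamily thus has a nonzero determinant of degree at most $\sum_{s'_i<\theta}s'_i$. This proves (\ref{E1}).

For (\ref{E2}), let $\pi_k:U^n\to U$ be the $k$-th projection. The $\F$-linear map
\[
\varepsilon:\cQ\to\bigoplus_kU/A_k,\qquad\psi\mapsto\big(\pi_k\psi(\lambda_k)+A_k\big)_k
\]
has kernel $\cQ'$. The left-hand side of (\ref{E2}) is therefore $\dim\varepsilon(\cQ_\theta)$.

For $j\ne k$ we have $\pi_kB_j=A_j$, and so $(z-\lambda_k)\pi_k\psi_i\in\cP$. This element has degree at most $n-s_i'$. By (\ref{pred}), it lies in $\cP_\theta$ whenever $s_i'\ge\theta$. Consequently, $\pi_k\cQ_\theta\subseteq\bar\cP$, where $\bar\cP$ is the intersection of $U[z]$ with the $\F(z)$-span of $\cP_\theta$.

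By Lagrange interpolation, $\varepsilon(\cQ_\theta)$ is contained in the image of $\bar\cP$ under $\varphi\mapsto(\varphi(\lambda_k)+A_k)_k$. This map vanishes on $\cP_\theta$, so
\[
\dim\varepsilon(\cQ_\theta)\le\dim(\bar\cP/\cP_\theta).
\]
The modules $\cP_\theta\subseteq\bar\cP$ are free of the same rank. The determinant of their transition matrix divides every maximal minor of the matrix with columns $\varphi_i$, $s_i\ge\theta$. One of these minors is nonzero, and its degree is at most $\sum_{s_i\ge\theta}(n-s_i)$. This proves (\ref{E2}), and with it Lemma~\ref{lem:prof} and Theorem~\ref{thm2}.\qed

\section{Proof of Theorem \ref{thm3}}\label{sec:thm3}
For fixed $N$ and $r$, condition (a) of Theorem~\ref{thm2} holds for all large $w$. The bounds (\ref{conv}) and (\ref{convlin}) are continuous and nonincreasing in $r$, so they apply to $L^*_\tau$ and $L^{\rm lin}_\tau$, respectively. Conversely, we may split the files into groups and run independent schemes from Theorem~\ref{thm1} on the groups. Hence all convex combinations of the points $(r_d,L_d)$ lie in the closure of the pairs achievable with linear shuffles.

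For $\tau=1$, we have $L_d=1/d=\Llow(r_d)=\Phi_{K-1}(r_d)$, which proves (i). For every $\tau$, we have $L_1=\Llow(r_1)$ and $L_m=\tau/m=\Llow(r_m)$. Also, $\Llow(r)>\tau/m$ for $r<r_m=m$. This proves (ii).

For (iii), put
\[
a=\frac{\tau-1}m,\qquad s=\min\Big\{m,\frac{(m+1)r}{r+1}\Big\},
\]
so that $\Llow(r)=a+1/s$ and $d=\lfloor s\rfloor$. By (\ref{Ld}),
\[
L_d\le\Big(1+\frac1d\Big)\Big(a+\frac1{d+1}\Big)\le\Big(1+\frac1d\Big)\Llow(r).
\]
Since $\Llow(r)\ge\tau/m$, we also have
\[
\frac{L_1}{\Llow(r)}\le\frac{K-1}\tau=1+\frac{m-1}\tau .
\]

These bounds give the factor $3/2$ unless $d=1$ and $m\ge2$. In that case $1\le s<2$, and we combine the first two points. The weight of the second point is
\[
p=\frac{r-r_1}{r_2-r_1}=\frac{(s-1)(m-1)}{m+1-s}\ge\frac{s-1}2 .
\]
Using $L_1=1+a$ and $L_2\le\frac12+\frac32a$, we get
\[
(1-p)L_1+pL_2\le\frac{5-s}4+\frac32a\le\frac32\Big(\frac1s+a\Big),
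\]
because $s(5-s)\le6$ on $[1,2]$.

Finally, fix $r$. If $m\ge\sqrt K$, then $1/d=O(K^{-1/2})$, with a constant that depends only on $r$. If $m<\sqrt K$, then $(m-1)/\tau=O(K^{-1/2})$.\qed

\begin{thebibliography}{99}
\bibitem{LMA} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018.
\bibitem{PDA} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 9, 2017.
\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{SG} S. Sasi and O. Günlü, ``Secure coded distributed computing,'' arXiv:2404.16431, 2024.
\bibitem{SG2} S. Sasi and O. Günlü, ``Secure coded distributed computing and extensions to multiple access setting,'' \textit{IEEE Trans. Commun.}, 2025.
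\bibitem{RPKP} V. Ravindrakumar, P. Panda, N. Karamchandani, and V. M. Prabhakaran, ``Private coded caching,'' \textit{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 3, 2018.
\bibitem{ZY} A. A. Zewail and A. Yener, ``Device-to-device secure coded caching,'' arXiv:1809.06844, 2018.
\bibitem{FLK} H. Fang, N. Liu, and W. Kang, ``The exact memory-rate tradeoff for three-user secure coded caching,'' arXiv:2611.06311, 2026.
\bibitem{MS} K. Ma and S. Shao, ``Secure coded caching with colluding users,'' arXiv preprint, Oct. 2019.
\bibitem{OW} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \textit{AT\&T Bell Lab. Tech. J.}, vol. 63, no. 10, 1984.
\bibitem{EM} M. Elyasi and S. Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
\bibitem{DLW} I. Duursma, X. Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \textit{SIAM J. Appl. Algebra Geom.}, vol. 5, no. 3, 2021.
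\bibitem{YT} Q. Yan and D. Tuninetti, ``Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval,'' \textit{IEEE Trans. Inf. Forensics Security}, vol. 16, 2021.
\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \textit{Math. Ann.}, vol. 212, 1975.
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \textit{Geom. Funct. Anal.}, vol. 17, 2008.
\bibitem{CDKSY} M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, ``Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1,'' arXiv:1308.0068, 2013.
\bibitem{For} G. D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \textit{SIAM J. Control}, vol. 13, no. 3, 1975.
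\bibitem{Tian} C. Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.
\end{thebibliography}
\end{document}
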